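# When Is a Continuous Evolutionary Algorithm a Renewal Process?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The renewal model of evolutionary algorithms (EAs) on $\mathbb R^n$ treats the gains of successive iterations as independent. We determine the landscapes on which this is true. Consider the $(1+\lambda)$ EA on a continuous fitness function, with a fixed symmetric mutation density whose support contains a neighborhood of the origin. We prove that the fitness gains are independent from every starting point if and only if the function is affine. The main step also shows that gains with constant mean and bounded variance force the function to be concave. For normal mutation and uniform mutation inside a ball, we find all asymptotic shapes of such functions and show that only the affine ones have constant variance. We then stop the algorithm at a target zone. For $n\ge2$, a bounded target never gives a renewal process. For the two standard mutations, if the distance to the target is unbounded, the only possible targets are half-spaces and, in the uniform case, wide slabs.**

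***Index Terms*—Drift analysis, evolutionary computation, isoperimetric inequalities, renewal processes.**

## I. Introduction

On a linear function, every iteration of an evolutionary algorithm (EA) with fixed mutation is a fresh copy of the previous one. The total progress is a random walk, and hitting times come from renewal theory. Agapie, Agapie, Rudolph and Zbaganu [1] proposed to carry this picture over to general continuous landscapes. Their hypothesis $H$ on the progress $X_t$ in iteration $t$ has two parts: the $X_t$ are independent, and

$$0<\mu_1\le E(X_t)\le\mu_2,\qquad \mathrm{Var}(X_t)\le\sigma^2 .$$

They examine the moment bounds on the SPHERE function, while independence is postulated.

We ask the inverse question. *Which landscapes make the $X_t$ independent?* Along the way we ask which landscapes allow $\mu_1=\mu_2$, the case in which the two asymptotic hitting time bounds of [1] coincide.

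One expects curvature to spoil independence. However, the algorithm averages over a step of fixed size and records only the downhill part of it, so an irregular landscape might compensate one defect by another. Such compensation does occur: we construct many nonaffine landscapes whose expected progress is exactly the same at every point.

We know of no earlier treatment of the question. The closest work, and the ideas we borrow, are the following.

1) Drift analysis [2], [9] bounds expected hitting times without independence. Our results concern the renewal structure and do not affect such bounds.
2) Lengler and Ravi [13] study an abstract model in which the fitness difference between offspring and parent has a fixed law. If that whole law is fixed on a landscape, the Choquet–Deny theorem [8] on bounded harmonic functions is the natural tool. Elitism hides the uphill half of the law and makes our problem nonlinear.
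3) Jebalia, Auger and Liardet [10] use a step size proportional to the distance from the optimum. The logarithm of that distance is then a random walk on the SPHERE. Our restriction to a fixed mutation law is therefore essential.
4) For one offspring, constant expected progress is a whole-space version of the graph eikonal equation studied by Calder and Ettehad [6]. They treat boundary value problems and the limit of small steps. For rigidity of the local equation $|\nabla f|=1$, see Caffarelli and Crandall [5]. Maximum principles for second differences are classical in elliptic equations [4], [11], and we adapt that idea to steps of fixed size.

The table summarizes our contribution for the $(1+\lambda)$ EA on a continuous function $f$. Each assumption is required from every starting point. Admissible and standard mutations are defined in Section II.

| Assumption on the progress | Mutation | Conclusion |
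|---|---|---|
| constant mean, bounded variance | admissible | $f$ is concave (Theorem 3.1) |
| independence | admissible | $f$ is affine (Theorem 4.1) |
| constant mean and variance | standard | $f$ is affine (Theorem 5.2) |
| renewal up to a bounded target, $n\ge2$ | admissible | impossible (Theorem 6.1) |
| renewal up to a target $A$, with $\mathrm{dist}(\cdot,A)$ unbounded | standard | $A$ is a half-space or a slab (Theorem 6.2) |

Section II sets up the model. Section III proves concavity, and Section IV answers the main question. Section V constructs the nonaffine landscapes with constant drift and shows that the variance detects them. Section VI treats target zones, and Section VII concludes.

## II. Mutation and Progress

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuous and is being minimized.

*Definition 1:* A mutation vector $Z$ is *admissible* if it has a density, $Z$ and $-Z$ have the same law, and the support of this law contains a ball $\{|z|<\rho\}$. It is *standard* if it is either uniform in a ball $\{|z|<r\}$ or centered isotropic normal. In the normal case we put $r=\infty$.

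No moments are assumed. Correlated normal and Cauchy mutations, for example, are admissible.

From the parent $x$, the $(1+\lambda)$ EA generates offspring $x+Z_1,\dots,x+Z_\lambda$, where the $Z_i$ are independent copies of a fixed admissible $Z$. It moves to the best offspring, the first one in case of a tie, if that offspring is strictly better than $x$. Let $P_t$ be the parent after $t$ iterations, and let

$$X_t=f(P_{t-1})-f(P_t).$$

The algorithm is unchanged by strictly increasing continuous transformations of $f$. Our results therefore cover progress measured on any such scale, including the distance to the optimum on the SPHERE.

Put

$$M(x)=\min_i f(x+Z_i),\qquad X(x)=\big(f(x)-M(x)\big)^+ .$$

Let $G_x$ be the law of $X(x)$, and let $p(x)=\Pr\{f(x+Z)<f(x)\}$. The law $G_x$ is weakly continuous in $x$, and

$$\Pr\{X(x)\le s\}=\Pr\{f(x)-f(x+Z)\le s\}^\lambda,\qquad s\ge0. \tag{1}$$

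We call $G_x$ *trivial* if it is concentrated at $0$. If every $G_x$ is trivial, then $f(x+z)\ge f(x)$ for all $x$ and all $|z|<\rho$, so $f$ is constant.

Let $\varepsilon(h)$ be the total variation distance between $(Z_1,\dots,Z_\lambda)$ and $(Z_1+h,\dots,Z_\lambda+h)$. Since $Z$ has a density, $\varepsilon(h)\to0$ as $h\to0$. The offspring of $x$ and of $y$ can be coupled to coincide outside an event of probability $\varepsilon(x-y)$.

*Lemma 1:* If $X_1,X_2,\dots$ are independent for every starting point, then $G_x$ does not depend on $x$.

*Proof:* Let $N=\{x: p(x)<1\}$. Suppose that $y-x$ lies in the support of $Z$ and $f(y)<f(x)$. Then $x-y$ also lies in the support, and $f>f(y)$ near $x$, so $y\in N$. Hence a successful step almost surely ends in $N$. It also follows that $N$ is dense, because from a point outside $N$ there are arbitrarily short successful steps.

Start at $x\in N$. The event $X_1=\dots=X_{t-1}=0$ has positive probability, and on it $P_{t-1}=x$. By independence, each $X_t$ has law $G_x$. The empirical law of $X_1,\dots,X_t$ therefore converges almost surely to $G_x$. Given $P_1=y\in N$, it converges to $G_y$, by the Markov property. Thus

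$$G_{P_1}=G_x\quad\text{almost surely.} \tag{2}$$

If all $G_x$ are trivial, there is nothing to prove. Otherwise take any $x$ with nontrivial $G_x$, and choose $\delta>0$ with $\Pr\{M(x)<f(x)-\delta\}>\delta$. Let $x',x''\in N$ be close enough to $x$ that

$$f(x'),f(x'')>f(x)-\delta,\qquad \varepsilon(x-x')+\varepsilon(x'-x'')<\delta .$$

With positive probability, the coupled runs from $x'$ and $x''$ both succeed and move to the same point. By (2), $G_{x'}=G_{x''}$. Density of $N$ and weak continuity show that $G_y$ is constant near $x$. Consequently $\{y:G_y=G_x\}$ is both open and closed, so it equals $\mathbb R^n$. ■

The next lemma is the reason why no growth assumption on $f$ is needed.

*Lemma 2:*

a) If $0<\mu_1\le EX(x)\le\mu_2$ and $EX(x)^2\le m$ for all $x$, then, with $\varepsilon=\varepsilon(x-y)$,

$$\big(\mu_1^2/m-\varepsilon\big)\,|f(x)-f(y)|\le\mu_2-\mu_1+\sqrt{m\varepsilon}. \tag{3}$$

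b) If all $G_x$ equal one nontrivial law $G$, then $f$ is uniformly continuous.

*Proof:* a) Assume $D=f(x)-f(y)\ge0$. Couple the offspring of $x$ and $y$, and let $B$ be the event that they differ. Outside $B$ we have $X(x)\ge X(y)+D\,\mathbf 1\{X(y)>0\}$. Hence

$$\mu_2\ge\mu_1-E[X(y)\mathbf 1_B]+D\big(\Pr\{X(y)>0\}-\varepsilon\big).$$

The Cauchy–Schwarz inequality gives $E[X(y)\mathbf 1_B]\le\sqrt{m\varepsilon}$ and $\Pr\{X(y)>0\}\ge\mu_1^2/m$.

b) Let $b>0$ lie in the support of $G$, and let $0<\delta<b$. Suppose $f(x)-f(y)=\delta$, and put $t=f(y)-b+\delta/2$. Then

$$\varepsilon(x-y)\ge\Pr\{M(y)<t\}-\Pr\{M(x)<t\}=G\big((b-\tfrac\delta2,\,b+\tfrac\delta2]\big)>0. \tag{4}$$

So $|x-y|$ has a positive lower bound depending only on $\delta$. By the intermediate value theorem, the same bound holds whenever $f(x)-f(y)\ge\delta$. ■

## III. Constant Drift Forces Concavity

From now on, all the variables $X(x)$ are built from the same $Z_1,\dots,Z_\lambda$. For uniformly continuous $f$,

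$$|X(x)-X(y)|\le2\sup_w|f(w+x-y)-f(w)|<\infty. \tag{5}$$

Thus $X(x)-X(y)$ has an expected value even when $X(x)$ does not.

*Proposition 1:* If $f$ is uniformly continuous and $E[X(x)-X(y)]=0$ for all $x,y$, then $f$ is concave.

*Proof:* Fix $|h|<\rho$ and consider the bounded function

$$W(x)=f(x+h)+f(x-h)-2f(x).$$

A continuous, locally midpoint concave function is concave, so it suffices to prove $W\le0$. Suppose that $a=\sup W>0$.

Choose $x_j$ with $W(x_j)\to a$. By the Arzelà–Ascoli theorem, a subsequence of $f(x_j+\cdot)-f(x_j)$ converges locally uniformly. The limit is uniformly continuous, and it satisfies the hypothesis by (5) and bounded convergence. Replacing $f$ by this limit, we may assume $W\le a=W(0)$.

Let $x$ be any point with $W(x)=a$. For every $w$,

$$[f(x+h)-f(x+h+w)]+[f(x-h)-f(x-h+w)]\ge2[f(x)-f(x+w)],$$

because the difference of the two sides is $W(x)-W(x+w)$. It follows that

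$$X(x+h)+X(x-h)-2X(x)\ge0 \tag{6}$$

for every value of $(Z_1,\dots,Z_\lambda)$. The left side is continuous in these vectors and has mean zero. It therefore vanishes on the support of their joint law, and in particular at $Z_1=\dots=Z_\lambda=h$.

Write $d_k=f(kh)-f((k+1)h)$, so that $W(kh)=d_{k-1}-d_k$. We have just shown that

$$W(kh)=a\quad\Longrightarrow\quad d_{k+1}^++d_{k-1}^+=2d_k^+ . \tag{7}$$

Since $W(0)>0$, one of $f(\pm h)$ exceeds $f(0)$. Changing the sign of $h$ if necessary, we have $d_{-1}>0$.

Suppose that $W(kh)=a$ and $d_{k-1}>0$, as is the case for $k=0$. Then (7) forces $d_k>0$, and

$$d_{k+1}\le d_{k+1}^+=2d_k-d_{k-1}=d_k-a .$$

Hence $W((k+1)h)=a$. By induction, $d_k=d_{-1}-(k+1)a$ is positive for every $k\ge0$, which is impossible. ■

*Definition 2:* The landscape $f$ has *constant drift* $\mu>0$ if $EX(x)=\mu$ for all $x$ and $\sup_x\mathrm{Var}\,X(x)<\infty$.

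This is the moment part of $H$ with $\mu_1=\mu_2$, required from every starting point.

*Theorem 3.1:* For admissible mutation, every landscape with constant drift is uniformly continuous and concave.

*Proof:* Uniform continuity follows from (3), and concavity from Proposition 1. ■

The conclusion is stable when the two drift bounds are only close to each other.

*Corollary 1:* Fix $\lambda$, an admissible mutation, and $m,R,\delta>0$. There is $\eta>0$ with the following property. If $1\le EX(x)\le1+\eta$ and $EX(x)^2\le m$ for all $x$, then on every ball of radius $R$ the function $f$ is within $\delta$ of a concave function.

*Proof:* Otherwise take counterexamples $f_j$ with $\eta_j\to0$. Translate them so that the offending ball is centered at $0$ and $f_j(0)=0$. By (3),

$$\lim_{\tau\to0}\ \limsup_{j}\ \sup_{|x-y|\le\tau}|f_j(x)-f_j(y)|=0,$$

so a subsequence converges locally uniformly. The second moment bound gives uniform integrability and passes to the limit by Fatou's lemma. The limit thus has constant drift $1$ and is concave, a contradiction. ■

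## IV. Renewal Forces Linearity

We need some standard facts about concave functions far from the origin.

*Lemma 3:* Let $f$ be concave and uniformly continuous. Then $f_\infty(u)=\lim_{R\to\infty}f(Ru)/R$ is finite, concave and positively homogeneous, and

$$f(x+u)-f(x)\ge f_\infty(u)\qquad\text{for all }x,u. \tag{8}$$

In particular, $f$ is Lipschitz. For almost every $u$ the gradient $v=\nabla f_\infty(u)$ exists, and then

$$\lim_{R\to\infty}\big[f(Ru+z)-f(Ru)\big]=v\cdot z\qquad\text{for all }z. \tag{9}$$

*Proof:* The quotient $[f(x+Ru)-f(x)]/R$ is nonincreasing in $R$. By uniform continuity its limit is finite and does not depend on $x$. This gives the first assertions.

The difference in (9) lies between $w'\cdot z$ and $w\cdot z$, where $w,w'$ are supergradients of $f$ at $Ru$ and $Ru+z$. These are also supergradients of $f(R\,\cdot)/R$ at $u$ and $u+z/R$. If finite concave functions converge pointwise and the limit is differentiable at $u$, their supergradients at points tending to $u$ converge to its gradient [14, Theorem 24.5]. Hence $w,w'\to v$. ■

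*Theorem 4.1:* For the $(1+\lambda)$ EA with admissible mutation on a continuous function $f$, the following are equivalent.

1) From every starting point, $X_1,X_2,\dots$ are independent.
2) The law $G_x$ does not depend on $x$.
3) The function $f$ is affine.

*Proof:* Clearly 3) implies 1), and 1) implies 2) by Lemma 1. Assume 2). By (1) we may take $\lambda=1$. We may also assume that the common law $G$ is nontrivial, so $f$ is uniformly continuous by Lemma 2.

*Concavity.* For each $R$, the variable $\min(X(x),R)-\min(X(y),R)$ has mean zero and obeys the bound (5). Letting $R\to\infty$ gives $E[X(x)-X(y)]=0$. By Proposition 1, $f$ is concave. By (9), $G$ is the law of $(-v\cdot Z)^+$ for some $v$, and $v\ne0$ since $G$ is nontrivial. As $Z$ is symmetric and has a density,

$$p(x)=\tfrac12\qquad\text{for all }x. \tag{10}$$

*Reduction to one variable.* Choose a point $x$ with a supergradient $w\neq0$. Every $z$ with $w\cdot z<0$ satisfies $f(x+z)<f(x)$, and these $z$ already have probability $1/2$. By (10), the open set

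$$\{z:\ |z|<\rho,\ w\cdot z>0,\ f(x+z)<f(x)\}$$

has probability zero, so it is empty. By continuity, $f(x+z)\ge f(x)$ when $|z|<\rho$ and $w\cdot z=0$. The supergradient inequality turns this into an equality, and then $w$ is a supergradient at $x+z$ too.

Repeating the argument shows that $f$ is constant on $x+w^\perp$. Hence $f_\infty=0$ on $w^\perp$. By (8), $f(y)=g(e\cdot y)$ for $e=w/|w|$ and a concave function $g$ on $\mathbb R$.

*One variable.* Put $Y=e\cdot Z$, and let $\gamma_-\ge\gamma_+$ be the limiting slopes of $g$ at $-\infty$ and $+\infty$. Both $|\gamma_-|Y^+$ and $|\gamma_+|Y^+$ have law $G$. Therefore $|\gamma_-|=|\gamma_+|=:\gamma>0$. If $\gamma_-=\gamma_+$, then $g$ is affine.

Otherwise $g$ attains its maximum on a compact interval, which we translate to $[-\beta,\beta]$. At $-\beta$ the success probability is $\frac12+\Pr\{Y>2\beta\}$. By (10), the number $y^*=\operatorname{ess\,sup}Y>0$ satisfies $y^*\le2\beta$, so it is finite and $\beta>0$. Since $g$ is $\gamma$-Lipschitz, the progress from $0$ is at most $\gamma(y^*-\beta)^+$. But the support of $G$ extends to $\gamma y^*$, a contradiction. ■

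*Remark 1:* The noise-free model of [13] implies 2). It is therefore realized exactly, by a continuous landscape with admissible mutation, only when the landscape is affine and the fitness difference is symmetric. The mean-shifted normal law used there as an approximation has no exact realization of this kind.

## V. One Moment Versus Two

In this section $Z$ is isotropic and $Y$ denotes one of its coordinates. Let $\xi$ be the progress on a linear function with unit gradient, and let $c=E\xi$. Multiplying $f$ by a constant, we normalize any constant drift to equal $c$.

### A. Nonaffine Landscapes With Constant Drift

*Theorem 5.1:* Let $Z$ be admissible and isotropic, with $Ee^{\theta_0|Z|}<\infty$ for some $\theta_0>0$. Every landscape with constant drift $c$ is $1$-Lipschitz and satisfies

$$f_\infty(u)=\min_{v\in S}v\cdot u \tag{11}$$

for a nonempty closed subset $S$ of the unit sphere. Conversely, every such set $S$ occurs.

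*Proof:* Let $f$ have constant drift $c$. By Theorem 3.1, Lemma 3 applies. For each gradient $v=\nabla f_\infty(u)$, dominated convergence in (9) gives $c=c|v|$, so $|v|=1$. Let $S$ be the closure of the set of these gradients. By concavity and homogeneity, $f_\infty(z)\le v\cdot z$ for all $z$, with equality at $z=u$. So (11) holds almost everywhere, and hence everywhere. The Lipschitz bound follows from (8).

Conversely, let $(v_j)_{j\ge1}$ be a dense sequence in $S$, and put $\ell_j(x)=v_j\cdot x+j$. On $1$-Lipschitz functions define

$$Tg(x)=c+E\min\{g(x),g(x+Z_1),\dots,g(x+Z_\lambda)\}.$$

The operator $T$ preserves order and the Lipschitz bound. Its fixed points have constant drift $c$, and $T\ell_j=\ell_j$. For $\theta>0$ put

$$\overline g=\inf_j\ell_j,\qquad \underline g=-\frac1\theta\log\sum_je^{-\theta\ell_j}.$$

Both functions are $1$-Lipschitz, $\underline g\le\overline g$, and $T\overline g\le\overline g$. We claim that $T\underline g\ge\underline g$ for small $\theta$.

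Fix $x$. Let $w_j$ be probability weights proportional to $e^{-\theta\ell_j(x)}$, and let $v=\sum w_jv_j$. For $z\in\mathbb R^n$ put $a_j=-\theta(v_j-v)\cdot z$. Then

$$\sum w_ja_j=0,\qquad |a_j|\le2\theta|z|,\qquad \sum w_ja_j^2\le\theta^2|z|^2(1-|v|^2).$$

Using $\log y\le y-1$ and $e^a-1-a\le\frac12a^2e^{|a|}$, we obtain

$$\underline g(x)-\underline g(x+z)=-v\cdot z+\frac1\theta\log\sum w_je^{a_j}\le-v\cdot z+\theta|z|^2e^{2\theta|z|}(1-|v|).$$

The expected progress on $\underline g$ at $x$ is thus at most

$$c|v|+\lambda\theta\,E\big[|Z|^2e^{2\theta|Z|}\big]\,(1-|v|).$$

For small $\theta$, chosen independently of $x$, this is at most $c$. The claim follows.

The sequence $T^k\overline g$ is therefore nonincreasing and bounded below by $\underline g$. By dominated convergence its limit $f$ is a fixed point of $T$. Since

$$\min_{v\in S}v\cdot x-\frac1\theta\log\sum_je^{-\theta j}\ \le\ f(x)\ \le\ \inf_j\,(v_j\cdot x+j),$$

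it satisfies (11). ■

Whenever $S$ has two or more points, the landscape is not affine. Its drift bounds agree exactly, yet by Theorem 4.1 independence fails from some starting point.

### B. The Variance Detects Them

We use two classical isoperimetric inequalities [12]. On a Euclidean sphere, if a Borel set has at least the measure of a cap, then its geodesic $\eta$-neighborhood has at least the measure of the $\eta$-neighborhood of that cap (Lévy, Schmidt). The same holds for the normal law, with Euclidean neighborhoods and half-spaces in place of caps (Borell, Sudakov–Tsirelson).

*Theorem 5.2:* Let the mutation be standard and let $f$ have constant drift $c$. Then $\mathrm{Var}\,X(x)\le\mathrm{Var}\,\xi$ for all $x$. If $\mathrm{Var}\,X(x)$ does not depend on $x$, then $f$ is affine.

*Proof:* Fix $x$. By Theorems 3.1 and 5.1, the function $\varphi(z)=f(x)-f(x+z)$ is convex and $1$-Lipschitz, with $\varphi(0)=0$. Put $F(s)=\Pr\{\varphi(Z)\le s\}$ and $F_0(s)=\Pr\{Y\le s\}$. We claim that, for $0\le s<s'$,

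$$F(s)\ge F_0(s)\quad\Longrightarrow\quad F(s')\ge F_0(s'). \tag{12}$$

For normal mutation this is the isoperimetric inequality, because $\{\varphi\le s'\}$ contains the $(s'-s)$-neighborhood of $\{\varphi\le s\}$.

For uniform mutation, rescale so that $r=1$. Only $s'<1$ needs proof. Realize $Z$ as the first $n$ coordinates of a uniform point on the unit sphere of $\mathbb R^{n+2}$, and regard $\varphi$ as a function on this sphere. By convexity, $\varphi$ is a supremum of functions $\ell(u)=v\cdot u-\beta$ with $|v|\le1$ and $\beta\ge0$. Where $\ell>0$, its gradient along the sphere has squared length

$$|v|^2-(v\cdot u)^2\le1-\ell(u)^2 .$$

Hence $\arcsin\ell^+$ is $1$-Lipschitz for the geodesic distance, and so is $\arcsin\varphi^+$. With $\eta=\arcsin s'-\arcsin s$, the $\eta$-neighborhood of $\{\varphi\le s\}$ thus lies in $\{\varphi\le s'\}$. The $\eta$-neighborhood of the cap $\{u_1\le s\}$ is $\{u_1\le s'\}$. This proves (12).

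Let $\Delta=F^\lambda-F_0^\lambda$. By (1) and $EX(x)=E\xi$, we have $\int_0^\infty\Delta=0$. Together with (12), this gives $s_0\ge0$ such that $\Delta\le0$ on $[0,s_0)$ and $\Delta\ge0$ on $(s_0,\infty)$. Therefore

$$E\xi^2-EX(x)^2=2\int_0^\infty(s-s_0)\Delta(s)\,ds\ge0,$$

with equality only if $X(x)$ has the law of $\xi$.

By (9) and dominated convergence, $EX(Ru)^2\to E\xi^2$ for almost every $u$. A constant variance thus forces equality at every $x$, and Theorem 4.1 applies. ■

## VI. Target Zones

A nonconstant affine function has no optimum. To give the renewal model a fair chance, we now require it only until a target zone is reached.

In this section $f\ge0$, the target $A=\{f=0\}$ is nonempty, and $\mathrm{dist}(\cdot,A)$ is unbounded. The last condition is automatic when $A$ is bounded. An objective $f_0$ with target $\{f_0\le\epsilon\}$ is covered by taking $f=(f_0-\epsilon)^+$.

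*Definition 3:* The EA is a *stopped renewal process* if there is a random variable $\xi\ge0$ such that, for every $x$, the progress $X(x)$ has the law of $\min(\xi,f(x))$.

Equivalently, from every start the process $f(P_t)$ is distributed as $(f(P_0)-\xi_1-\dots-\xi_t)^+$, with independent copies $\xi_i$ of $\xi$.

### A. Bounded Targets

*Lemma 4:* Let the EA with admissible mutation be a stopped renewal process. Then $\mathrm{dist}(\cdot,A)$ is bounded on every sublevel set of $f$. Moreover, there is $v\ne0$ such that

$$\Pr\{f(x)-f(x+Z)>s\}=\Pr\{v\cdot Z>s\}\qquad\text{whenever }0\le s<f(x). \tag{13}$$

*Proof:* Since $f$ is not constant, the law $G$ of $\xi$ is nontrivial. Given $t$, choose $k$ with $q=\Pr\{\xi_1+\dots+\xi_k\ge t\}>0$. Choose $R$ such that the total length of $k\lambda$ mutations is at most $R$ with probability greater than $1-q$. From any $x$ with $f(x)\le t$, the EA reaches $A$ within $k$ steps with probability at least $q$. Hence $\mathrm{dist}(x,A)\le R$.

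In particular, there are points $x_j$ with $f(x_j)\to\infty$. Let $b>0$ lie in the support of $G$. Inequality (4) remains valid when $f(y)\ge b$, so the proof of Lemma 2b) shows that $\max(f,b)$ is uniformly continuous. On a ball of any fixed radius around $x_j$, this function equals $f$ once $j$ is large.

A subsequence of $f(x_j+\cdot)-f(x_j)$ therefore converges locally uniformly. The limit has progress law $G$ at every point. By Theorem 4.1 it is affine, say with gradient $-v\ne0$. Taking $\lambda$th roots in (1) gives (13). ■

*Theorem 6.1:* If $n\ge2$ and the target is bounded, the $(1+\lambda)$ EA with admissible mutation is not a stopped renewal process.

*Proof:* Suppose it is. By Lemma 4, the nonempty open set $\{f<1\}$ is bounded. Let $x$ be a point of largest norm in its closure. Then $x\neq0$ and $f(x)=1$, and

$$p(x)\le\Pr\{|x+Z|\le|x|\}<\Pr\{x\cdot Z<0\}=\tfrac12 .$$

The second inequality is strict because, for $n\ge2$, the open set $\{|z|<\rho:\ x\cdot z<0,\ |x+z|>|x|\}$ is nonempty. This contradicts (13) with $s=0$. ■

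In particular, for $n\ge2$ no choice of progress scale or of admissible mutation makes the renewal model exact on the SPHERE.

### B. Classification for Standard Mutation

Let $Z$ be standard, and let $\kappa$ be the density at $0$ of a coordinate $Y$. This density is continuous and maximal at $0$.

We use the following equality case. Among sets of probability $1/2$, the least perimeter weighted by the density of $Z$ is $\kappa$. Up to sets of probability zero, it is attained only by half-spaces through the origin. In the uniform case the perimeter is taken inside the open ball. See [7] for the normal law and [3], [15] for the ball.

*Theorem 6.2:* Let the mutation be standard and let $\mathrm{dist}(\cdot,A)$ be unbounded. The $(1+\lambda)$ EA is a stopped renewal process if and only if $f=L\cdot\mathrm{dist}(\cdot,A)$ for some $L>0$, and one of the following holds.

1) The target $A$ is a half-space.
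2) The mutation is uniform in the ball of radius $r$, and $A$ is a slab between two parallel hyperplanes at distance at least $r$.

*Proof:* In the listed cases, take $x\notin A$ and let $e$ be the unit vector pointing toward $A$. Then $f(x+z)=(f(x)-L\,e\cdot z)^+$ for $|z|<r$, so Definition 3 holds.

For the converse, scale $f$ so that $|v|=1$ in (13). We may then replace $v\cdot Z$ by $Y$ there.

*The function $f$ is $1$-Lipschitz.* The density of $Z$ is radially nonincreasing. Hence the total variation distance between $Z$ and $Z+h$ is $\Pr\{|Y|\le|h|/2\}\le\kappa|h|$. For $0<f(y)<f(x)$, (13) gives

$$\Pr\{0<Y\le f(x)-f(y)\}=\Pr\{f(y+Z)<f(y)\}-\Pr\{f(x+Z)<f(y)\}\le\kappa|x-y| .$$

As the points approach each other, the left side is $(\kappa+o(1))(f(x)-f(y))$. So the pointwise Lipschitz constant of $f$ is at most $1$ on $\{f>0\}$. Restricting to segments and using continuity shows that $f$ is $1$-Lipschitz on $\mathbb R^n$.

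*The downhill side is flat.* Fix $x\notin A$ and put $\varphi(z)=f(x)-f(x+z)$. By (13), the set $\{\varphi>0\}$ has probability $1/2$. The functions $\psi_s=\min(\varphi^+/s,1)$ converge to its indicator as $s\downarrow0$. For $s<f(x)$,

$$E|\nabla\psi_s(Z)|\le\frac1s\Pr\{0<\varphi(Z)\le s\}=\frac1s\Pr\{0<Y\le s\}\le\kappa .$$

By lower semicontinuity of the total variation, $\{\varphi>0\}$ has weighted perimeter at most $\kappa$. Up to probability zero, it is therefore a half-space $\{e_x\cdot z>0\}$ with $|e_x|=1$.

By continuity, $\varphi(z)\le0$ when $|z|<r$ and $e_x\cdot z\le0$. The Lipschitz bound and $f\ge0$ now give

$$\varphi^+(z)\le\min\{(e_x\cdot z)^+,f(x)\},\qquad|z|<r .$$

Evaluated at $Z$, the two sides have the same law by (13). Being continuous, they are equal on the whole ball. For $|z|<r$ this means

$$f(x+z)=(f(x)-e_x\cdot z)^+\ \text{ if } e_x\cdot z\ge0,\qquad f(x+z)\ge f(x)\ \text{ otherwise.} \tag{14}$$

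*The flat pieces are parallel.* Let $y=x+z$ with $|z|<r$, $e_x\cdot z\ge0$ and $f(y)>0$. By (14), $f(y+\tau e_x)=f(y)-\tau$ for small $\tau>0$. Comparing with (14) at $y$ gives $e_y=e_x$. Iterating along segments, we obtain

$$f(x+z)=(f(x)-e_x\cdot z)^+\qquad\text{whenever }0\le e_x\cdot z<f(x)+r. \tag{15}$$

Thus $f$ is a positive constant on the hyperplane $x+e_x^\perp$, and it vanishes on the parallel hyperplane through $x+f(x)e_x$. The first hyperplane for one point cannot meet the second hyperplane for another. So all the $e_x$ equal $\pm e$ for a single unit vector $e$, and $A=\{y:e\cdot y\in C\}$ for a closed set $C\subset\mathbb R$. By (15) and the Lipschitz bound, $f=\mathrm{dist}(\cdot,A)$.

If the complement of $C$ had a bounded component, then $f$ would decrease in both directions $\pm e$ from its midpoint, contrary to (14). So $C$ is a proper closed interval, and by (15) its length is at least $r$. For normal mutation, $r=\infty$ and $C$ is a half-line. ■

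*Remark 2:* For $n=1$ a slab is an interval. The renewal model is therefore exact on the one-dimensional SPHERE with uniform mutation, when progress is measured by distance and the target has length at least $r$. The condition $n\ge2$ in Theorem 6.1 cannot be dropped.

## VII. Conclusion

For the $(1+\lambda)$ EA with a fixed admissible mutation on a continuous landscape, independence of the fitness gains from every start characterizes affine functions. Constant drift is strictly weaker, but it still forces concavity. For the two standard mutations, the first two moments of the progress already decide whether the process is a renewal process. For $n\ge2$ and a bounded target, the renewal model can only be an approximation.

Three cases remain open: unbounded targets under nonstandard admissible mutation, independence from a single starting point, and populations with several parents.
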